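\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Lower Bounds for Banded Gram Matrices\\ in Jacobi Weighted Histopolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider histopolation on $[-1,1]$ for the Jacobi weight with parameters
$\alpha,\beta>-1$, in the basis formed by the first $N$ orthogonal polynomials
of that weight. The data are integrals over $m\ge N$ intervals. The
histopolation matrix is required to have full column rank, and its rows may be
rescaled freely. For the Chebyshev weight of the first kind, its Gram matrix is
known to be diagonal for a suitable choice of $N$ intervals. We ask how small
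the bandwidth $r$ of the Gram matrix can be for the other Jacobi weights. For
non-overlapping intervals we prove that $m(r+1)>N^2/250$, unless $\alpha$ and
$\beta$ are both half-integers and $r\ge\alpha+\beta+1$. For fixed $r$ the order
$N^2$ is sharp, since every Jacobi weight admits a diagonal Gram matrix on at
most $N(N+1)/2$ disjoint intervals. For arbitrary intervals, we show that there
is an absolute constant $c_0>0$ such that $m-N+r+1\le c_0N$ is possible only in
three cases: $\alpha$ is an integer and $r\ge\alpha+1$; $\beta$ is an integer
and $r\ge\beta+1$; or both are half-integers and $r\ge\alpha+\beta+1$. These
three bandwidths are achieved, the first two with $N$ intervals and the third
with at most $N+(\alpha+\beta+1)/2$. For all remaining parameters, every
unisolvent square system has a Gram matrix of bandwidth greater than $c_0N-1$.

\medskip\noindent
\textbf{Keywords} Histopolation $\cdot$ Jacobi polynomials $\cdot$ Gram matrix
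$\cdot$ Banded matrices $\cdot$ Discrete orthogonality

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65D05 $\cdot$ 33C45 $\cdot$ 42C05
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Histopolation} recovers a polynomial from its integrals over a family of
cells~\cite{BE}, and \emph{weighted histopolation} does the same when the
integrals are taken against a density~\cite{GN,GNS1}. For point data, Gaussian
quadrature provides every weight with $N$ nodes at which its first $N$
orthogonal polynomials remain orthogonal. The corresponding property for cell
data is the diagonality of the Gram matrix of the histopolation matrix. A
banded Gram matrix is almost as useful, because the normal equations are then
solved in linear time once their right-hand side is known.

The known diagonal configurations come from discrete trigonometric
orthogonality. Bruni Bruno and Serra-Capizzano~\cite{BS} treat the constant
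weight in the Chebyshev basis of the second kind, and Guessab and Nudo~\cite{GN}
treat derivative data for the four Chebyshev families in adapted bases. Our
starting point is the work of Guessab, Nudo and Serra-Capizzano~\cite{GNS}. They
show that $N$ cells of equal angular length, centered at the Chebyshev angles,
give a diagonal Gram matrix for the Chebyshev weight of the first kind in its
own orthogonal basis. They also show that, for $N\ge3$, no other Jacobi weight
has this property for all admissible lengths of these particular cells. Their
further examples are obtained by changing the basis. This leaves room for
improvement in four directions: one may move the cells, rescale the rows, use
more cells, or accept a few nonzero diagonals. The results in~\cite{GNS1,GNS2}
concern factorizations and asymptotic spectra, and do not restrict exact zero
patterns. Gaussian interval quadrature~\cite{BP} imposes conditions that are
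linear in the cell integrals, and so bears on only one row of the Gram matrix.

In this paper, we keep the Jacobi weight
\[
\omega_{\alpha,\beta}(x)=(1-x)^\alpha(1+x)^\beta,\qquad \alpha,\beta>-1,
\]
together with its own orthogonal basis, and we allow all four relaxations at
once. Let $m$ be the number of cells and $r$ the bandwidth of the Gram matrix,
which is always assumed to be nonsingular. The answer is governed by
\begin{equation}\label{eq:d}
d=\begin{cases}
\alpha+\beta+1,&\alpha,\beta\in\mathbb Z+\frac12,\\
\infty,&\text{otherwise},
\end{cases}
\qquad
d_*=\min\Bigl(\{d\}\cup\bigl(\{\alpha+1,\beta+1\}\cap\mathbb Z\bigr)\Bigr).
\end{equation}
For non-overlapping cells, a bandwidth $r\ge d$ can be obtained with at most
$N+d/2$ cells, whereas $r<d$ requires
\[
m(r+1)>\frac{N^2}{250}.
\]
On the other hand, $N(N+1)/2$ disjoint cells always suffice for exact
diagonality. Thus, for fixed $r$, the least number of non-overlapping cells is
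either $N+O(1)$ or of order $N^2$. Overlapping cells give one new possibility:
the nested family has bounded bandwidth when one parameter is an integer. We
prove that there is no other for nearly square systems, in the sense that
$r\ge d_*$ whenever $m-N+r+1\le c_0N$, where $c_0>0$ is an absolute constant.
This also answers, for recurrences that generate the basis from the Jacobi
polynomials, a question of~\cite{GNS} on the orthogonal basis attached to an
endpoint graph.

The lower bounds are obtained by regarding a cell $[a,b]$ as a point $(a,b)$ of
the plane. Under the above restrictions on $m$ and $r$, the points given by
interior cells must lie on a curve of low degree, and this curve must consist of
characteristics of a hyperbolic operator. The bound on $r$ then comes from
counting the zeros of a polynomial on one of these characteristics. The
classical tools involved are credited where they are used.

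Section~\ref{sec:constructions} fixes the notation and presents the banded
configurations. Section~\ref{sec:interior} proves the lower bound for families
with interior cells, and Section~\ref{sec:diagonal} shows that its order is
sharp for fixed bandwidth. Section~\ref{sec:general} deals with arbitrary
families and with recurrence relations. Section~\ref{sec:conclusions} lists some
open questions.

\section{Banded weighted histopolation configurations}\label{sec:constructions}

In this section, we define the matrices under study and exhibit two families
with bounded bandwidth. Fix $\alpha,\beta>-1$ and $N\ge2$. We write $\Pi_n$ for
the real polynomials of degree at most $n$ in one variable, and we set
\begin{gather*}
\omega=\omega_{\alpha,\beta},\qquad \Omega=\omega_{\alpha+1,\beta+1},\qquad
P_k=P_k^{(\alpha,\beta)},\qquad q_k=P_k^{(\alpha+1,\beta+1)},\\
\sigma(x)=1-x^2,\qquad \tau(x)=\beta-\alpha-(\alpha+\beta+2)x,\qquad
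I(x)=\int_{-1}^x\omega(t)\,dt,\qquad J=I(1).
\end{gather*}
Then $\Omega=\sigma\omega$, $\Omega'=\tau\omega$ and $\Omega(\pm1)=0$. We shall
use the classical identities~\cite[Chapter~4]{Sz}
\begin{equation}\label{eq:jacobi}
(\Omega q_k)'=-2(k+1)P_{k+1}\omega,\qquad
\sigma P_k''+\tau P_k'=-k(k+\alpha+\beta+1)P_k,
\end{equation}
the three-term recurrence, and the fact that $q_k$ and $q_{k+1}$ have no common
zero.

Let $s_i=[a_i,b_i]\subset[-1,1]$, $i=1,\dots,m$, be distinct intervals with
$a_i<b_i$, and let $W=\operatorname{diag}(w_1,\dots,w_m)$ with $w_i>0$. We define
\[
M_{ik}=\int_{s_i}P_k(x)\omega(x)\,dx,\quad i=1,\dots,m,\quad k=0,\dots,N-1,
\qquad G=M^\top WM.
\]
The cells and the row weights form a \emph{configuration} if $M$ has rank $N$,
so that $m\ge N$. Any normalization of the cell integrals, for instance by the
cell masses, can be absorbed in $W$. The \emph{bandwidth} of the configuration
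is the least integer $r\ge0$ such that
\[
G_{jk}=0\quad\text{whenever }|j-k|>r.
\]
The cells are \emph{non-overlapping} if their interiors are disjoint. In this
case $m\ge N$ already implies the rank condition, since a polynomial with zero
weighted integral over a cell vanishes inside it.

\begin{proposition}\label{prop:half}
Let $\alpha,\beta\in\mathbb Z+\frac12$, $m\ge N$ and $0<\rho\le\pi/(2m)$. Set
\[
\vartheta_i=\frac{(2i-1)\pi}{2m},\qquad
s_i=[\cos(\vartheta_i+\rho),\cos(\vartheta_i-\rho)],\qquad w_i=1,
\qquad i=1,\dots,m.
\]
This non-overlapping configuration has bandwidth at most $\max\{d,2d-2\}$. If
$m\ge N-1+d/2$, its bandwidth is at most $d$.
\end{proposition}

\begin{proof}
The function $\omega\sqrt\sigma$ is a polynomial of degree $d$. By Jacobi
orthogonality, the Chebyshev expansion of $P_k\omega\sqrt\sigma$ involves only
$T_k,\dots,T_{k+d}$. Substituting $x=\cos\theta$, we see that the $k$-th column
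of $M$ is a combination of the vectors $(\cos l\vartheta_i)_{i=1}^m$ with
$k\le l\le k+d$. Two such vectors are orthogonal if their frequencies are
distinct and have sum at most $2m-1$. Hence $G_{jk}=0$ provided that
\[
k-j>d,\qquad j+k+2d\le 2m-1.
\]
Recall that $k\le N-1$. If $k-j>2d-2$, then $j+k+2d\le2N-1$. If $k-j>d$, then
$j+k+2d\le2N-3+d$. Both claims follow.
\end{proof}

For $d=0$ and $m=N$, this is the diagonal configuration of~\cite{GNS}. The next
construction uses the nested family considered there, with a particular grid and
particular row weights. Let $x_1<\dots<x_{N-1}$ and
$\eta_1,\dots,\eta_{N-1}>0$ be the nodes and weights of the Gauss rule for
$\Omega$, which is exact on $\Pi_{2N-3}$.

\begin{proposition}\label{prop:nested}
Let $\alpha$ be an integer. Set $s_N=[-1,1]$, $w_N=1$, and
\[
s_i=[-1,x_i],\qquad w_i=\frac{\eta_i}{(1+x_i)^{\beta+1}\Omega(x_i)},
\qquad i=1,\dots,N-1.
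\]
This is a configuration with $m=N$ and bandwidth at most $\alpha+1$. By
reflection, if $\beta$ is an integer, there is a configuration with $m=N$ and
bandwidth at most $\beta+1$.
\end{proposition}

\begin{proof}
Taking differences of consecutive rows gives the matrix of $N$ non-overlapping
cells, so $M$ is nonsingular. For every $j\ge0$, we have
\[
\int_{-1}^xP_j(t)\omega(t)\,dt=(1+x)^{\beta+1}C_j(x),\qquad C_j\in\Pi_{j+\alpha}.
\]
For $j\ge1$ this follows from~\eqref{eq:jacobi}, and for $j=0$ from expanding
$(1-t)^\alpha$ in powers of $1+t$. Let $j+\alpha+2\le k\le N-1$. Then
$M_{Nk}=0$, $\deg C_j\le k-2$ and $\deg(C_jq_{k-1})\le2N-5$. Therefore
\[
-2k\,G_{jk}=\sum_{i=1}^{N-1}\eta_iC_j(x_i)q_{k-1}(x_i)
=\int_{-1}^1C_jq_{k-1}\Omega\,dx=0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:double}
For any $\alpha,\beta$, give the $2N-2$ cells $[-1,x_i]$ and $[x_i,1]$ the
weights $\eta_i(J-I(x_i))/\Omega(x_i)^2$ and $\eta_iI(x_i)/\Omega(x_i)^2$,
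respectively. By~\eqref{eq:jacobi}, the two contributions of $x_i$ to $G_{0k}$
cancel for $k\ge1$. Moreover, $4jk\,G_{jk}=J\int q_{j-1}q_{k-1}\Omega\,dx$ for
$j,k\ge1$. Hence $G$ is diagonal and nonsingular. A lower bound must therefore
restrict either the position of the cells, as in Section~\ref{sec:interior}, or
their number, as in Section~\ref{sec:general}.
\end{remark}

\section{A lower bound for families with interior cells}\label{sec:interior}

A cell $[a,b]$ is called \emph{interior} if $-1<a<b<1$, and \emph{centered} if
$a=-b$. The degree of a polynomial in two variables is its total degree, and we
write $\nu(H)=\int H\,d\nu$.

\subsection{The endpoint measure}

We say that a finitely supported signed measure $\nu$ on $\mathbb R^2$ is
\emph{$(r,n)$-banded} if
\[
\nu\bigl(q_j(x)q_k(y)\bigr)=0\qquad\text{for }0\le j,k\le n,\quad |j-k|>r.
\]
A polynomial \emph{isolates} a point of a finite set if it is nonzero at this
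point and vanishes on the rest of the set.

\begin{lemma}\label{lem:banded}
Let $\nu$ be $(r,n)$-banded and let $\deg H\le h$. Then $H\nu$ is
$(r+h,n-h)$-banded. If $H$ isolates a point of the support of $\nu$, then
$2h\ge n-r-1$.
\end{lemma}

\begin{proof}
The first claim follows from the three-term recurrence. In the second case,
$H\nu$ is a nonzero multiple of a point mass $\delta_{(a,b)}$. If
$n-h\ge r+h+2$, taking $j=0$ gives $q_{n-h-1}(b)=q_{n-h}(b)=0$, which is
impossible.
\end{proof}

With a configuration of bandwidth $r$, we associate the measure
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{i=1}^mw_i
\bigl(\Omega(b_i)\delta_{b_i}-\Omega(a_i)\delta_{a_i}\bigr)\otimes
\bigl(\Omega(b_i)\delta_{b_i}-\Omega(a_i)\delta_{a_i}\bigr).
\end{equation}
By~\eqref{eq:jacobi}, $\Lambda(q_j(x)q_k(y))=4(j+1)(k+1)G_{j+1,k+1}$. Hence
$\Lambda$ is $(r,N-2)$-banded, and
\[
\nu=(x-y)\Lambda=\sum_{s_i\ \mathrm{interior}}
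w_i\Omega(a_i)\Omega(b_i)(b_i-a_i)
\bigl(\delta_{(a_i,b_i)}-\delta_{(b_i,a_i)}\bigr)
\]
is $(r+1,N-3)$-banded. It changes sign when $x$ and $y$ are exchanged. The
measure $\mu=(y-x)\nu$ is positive and $(r+2,N-4)$-banded. The common support
$Z$ of $\nu$ and $\mu$ has at most $2m$ points, all in the open square
$(-1,1)^2$ and off the diagonal.

Until the end of the proof of Theorem~\ref{thm:interior}, we assume that
$Z\ne\emptyset$ and
\begin{equation}\label{eq:small}
m(r+1)\le\frac{N^2}{250}.
\end{equation}
Since $m\ge N$, this gives $r+1\le N/250$ and $N\ge250$. By
Lemma~\ref{lem:banded},
\begin{equation}\label{eq:noiso}
\text{no polynomial of degree at most $2N/5$ isolates a point of $Z$.}
\end{equation}

\subsection{The curve containing the endpoints}

Property~\eqref{eq:noiso} is a Cayley--Bacharach condition. That such conditions
force points onto curves of low degree is a classical principle;
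see~\cite{EGH}. We prove the version needed here, beginning with a standard
fact.

\begin{lemma}\label{lem:separate}
Let $H_1,H_2$ be coprime real polynomials of degrees $d_1,d_2\ge1$ vanishing on
a finite set $Z'\subset\mathbb R^2$. Then every point of $Z'$ is isolated by a
polynomial of degree at most $d_1+d_2-2$.
\end{lemma}

\begin{proof}
After homogenization, the statement is invariant under real projective
transformations. The two curves have finitely many common points in the complex
projective plane, so we may assume that none lies at infinity. The leading forms
of $H_1$ and $H_2$ are then coprime binary forms. Their Sylvester matrix is
nonsingular, so they generate all binary forms of degree at least $d_1+d_2-1$.
Thus every polynomial is congruent modulo $(H_1,H_2)$ to one of degree at most
$d_1+d_2-2$. It suffices to apply this to any polynomial isolating the given
point.
\end{proof}

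Let $F$ be a nonzero real polynomial of least degree vanishing on $Z$, and let
$e=\deg F\ge1$. By minimality, $F$ has no repeated factor.

\begin{lemma}\label{lem:degree}
We have $e\le20m/N$. In particular, $e(r+1)\le2N/25$.
\end{lemma}

\begin{proof}
Let $t=\lfloor N/5\rfloor$, and let $\mathcal I$ be the space of polynomials of
degree at most $t$ vanishing on $Z$. It is nonzero, because
$\binom{t+2}{2}>N^2/50>2m$. Let $F_0$ be the greatest common divisor of its
elements, and let $e_0=\deg F_0\le t$. Then
$\dim\mathcal I\le\binom{t-e_0+2}{2}$, and so
\[
2m\ge\binom{t+2}{2}-\binom{t-e_0+2}{2}
=\frac{e_0(2t+3-e_0)}{2}\ge\frac{e_0N}{10}.
\]
It remains to show that $F_0$ vanishes on $Z$. Suppose that
$Z'=\{z\in Z:F_0(z)\ne0\}$ is nonempty. The polynomials in $\mathcal I/F_0$
vanish on $Z'$ and have no common factor. Choose a nonzero $H_1$ among them. The
multiples of each irreducible factor of $H_1$ form a proper subspace of
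$\mathcal I/F_0$, so some $H_2\in\mathcal I/F_0$ is coprime to $H_1$. By
Lemma~\ref{lem:separate}, a polynomial $H$ of degree at most $2(t-e_0)$ isolates
a point of $Z'$. Then $F_0H$ isolates a point of $Z$, contrary
to~\eqref{eq:noiso}.
\end{proof}

Kernels of the form $\sum_kc_kq_k(x)q_k(y)$ satisfy a second order hyperbolic
equation, a fact familiar from the theory of product formulas; see,
e.g.,~\cite{CS}. The next proof replaces it by an equation of higher order that
holds for banded kernels. We set
\[
\Gamma(H)=\sigma(x)H_x^2-\sigma(y)H_y^2.
\]

\begin{lemma}\label{lem:eikonal}
The polynomial $\Gamma(F)$ vanishes on $Z$.
\end{lemma}

\begin{proof}
Let $\kappa=(\alpha+\beta+3)/2$ and
$\mathcal L=\kappa^2-\sigma\partial^2-(\tau+\sigma')\partial$. The Jacobi
equation with parameters $(\alpha+1,\beta+1)$ gives
$\mathcal Lq_j=(j+\kappa)^2q_j$. The polynomial
\[
Q_s(X,Y)=(X-Y)^2-2s^2(X+Y)+s^4
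\]
vanishes at $(a^2,b^2)$ whenever $|a-b|=s$. Hence every product $q_j(x)q_k(y)$
is an eigenfunction of
\[
\mathcal D=\prod_{s=0}^{r+2}Q_s(\mathcal L_x,\mathcal L_y),
\]
with eigenvalue zero if $|j-k|\le r+2$. Since $\mu$ is $(r+2,N-4)$-banded, it
follows that $\mu(\mathcal DH)=0$ whenever $\deg H\le N-4$.

The operator $\mathcal D$ has order $p=4(r+3)$ and principal symbol
$(\sigma(x)\xi_1^2-\sigma(y)\xi_2^2)^{p/2}$. At a zero of $F$, the derivatives of
$F^p$ of order less than $p$ vanish, while
$\partial_x^i\partial_y^{p-i}F^p=p!\,F_x^iF_y^{p-i}$. Moreover, by
Lemma~\ref{lem:degree},
\[
\deg F^p\le12e(r+1)\le\frac{24N}{25}\le N-4.
\]
Therefore $0=\mu(\mathcal DF^p)=p!\,\mu\bigl(\Gamma(F)^{p/2}\bigr)$. The claim
follows because $p/2$ is even and $\mu$ is positive.
\end{proof}

For $\gamma\in\mathbb R$, consider the curve
\[
\mathcal C_\gamma=\{(\cos\theta,\cos(\theta-\gamma)):\theta\in\mathbb R\}
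=\mathcal C_{-\gamma}.
\]
The curve $\mathcal C_0$ is the diagonal of the square. For $0<\gamma\le\pi$,
the curve $\mathcal C_\gamma$ lies in the zero set of the irreducible polynomial
\[
E_\gamma=x^2+y^2-2xy\cos\gamma-\sin^2\gamma\quad(0<\gamma<\pi),
\qquad E_\pi=x+y.
\]

\begin{lemma}\label{lem:factors}
Up to a constant factor, $F$ is a product of distinct polynomials $E_\gamma$
with $0<\gamma\le\pi$.
\end{lemma}

\begin{proof}
Let $E$ be a real irreducible factor of $F$. By minimality, the set
$Z_E=\{z\in Z:(F/E)(z)\ne0\}$ is nonempty, and $E$ vanishes on it. Every
polynomial of degree at most $2e$ vanishing on $Z_E$ is divisible by $E$.
Otherwise, Lemma~\ref{lem:separate} would give a polynomial of degree at most
$3e$ isolating a point of $Z_E$. Its product with $F/E$ would isolate a point of
$Z$ and have degree at most $4e\le8N/25$, contrary to~\eqref{eq:noiso}.

On $Z_E$ we have $\Gamma(F)=(F/E)^2\Gamma(E)$. By Lemma~\ref{lem:eikonal} and the
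preceding observation, $E$ divides $\Gamma(E)$. By the same observation, the
gradient of $E$ is nonzero at some point of $Z_E$. Near this point, the zero set
of $E$ is a smooth arc that avoids the diagonal. In the coordinates
$x=\cos\theta$, $y=\cos\phi$, the equation $\Gamma(E)=0$ reads
$(\partial_\theta E)^2=(\partial_\phi E)^2$. Thus $\theta+\phi$ or $\theta-\phi$
is constant on the arc, which is therefore contained in some $\mathcal C_\gamma$
with $0<\gamma\le\pi$. The irreducible polynomials $E$ and $E_\gamma$ have
infinitely many common zeros, and so they are proportional.
\end{proof}

\subsection{A reflection identity}

We normalize $F$ to be the product in Lemma~\ref{lem:factors}. Then $F$ is
symmetric, and it is monic of degree $e$ in $y$. For $x=\cos\theta$, the roots of
$F(x,\cdot)$ are the real numbers $\cos(\theta\pm\gamma)$, and they are simple
except for finitely many $x$. In the open square, $\mathcal C_\gamma$ has the
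finite nonzero slope $\sin(\theta-\gamma)/\sin\theta$.

\begin{lemma}\label{lem:reflection}
There is a real polynomial $R$ of degree at most $e+r$ with the following
properties. For every factor $E_\gamma$ of $F$, the polynomial $R$ does not
vanish identically on $\mathcal C_\gamma$, and
\begin{equation}\label{eq:reflection}
\Omega(x)R(x,y)=\varepsilon\,\Omega(y)R(y,x),\qquad
(x,y)\in\mathcal C_\gamma\cap(-1,1)^2,
\end{equation}
where $\varepsilon$ is the sign of the slope of $\mathcal C_\gamma$ at $(x,y)$.
\end{lemma}

\begin{proof}
We first represent $\nu$ by a density on the curve. For $0\le j<e$, we have
$\nu(q_k(x)y^j)=0$ when $j+r+1<k\le N-3$. Hence there is $A_j\in\Pi_{j+r+1}$ such
that
\[
\nu\bigl(p(x)y^j\bigr)=\int_{-1}^1pA_j\Omega\,dx,\qquad p\in\Pi_{N-3}.
\]
Define $f_j$ and $R$ by
\[
\frac{F(x,v)-F(x,y)}{v-y}=\sum_{j=0}^{e-1}f_j(x,y)v^j,\qquad
R(x,y)=\sum_{j=0}^{e-1}f_j(x,y)A_j(x).
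\]
Since $\deg f_j\le e-1-j$, we have $\deg R\le e+r$. Write the Lagrange formula
for $v^i$, $i<e$, at the roots of $F(x,\cdot)$, and apply to it the linear map
$v^j\mapsto A_j(x)$. This gives
\[
A_i(x)=\sum_{y:\,F(x,y)=0}\frac{y^iR(x,y)}{F_y(x,y)}
\]
for all but finitely many $x\in(-1,1)$. Reduction modulo $F$ in the variable $y$
does not increase the total degree. Consequently,
\begin{equation}\label{eq:density}
\nu(H)=\int_{-1}^1\ \sum_{y:\,F(x,y)=0}\frac{H(x,y)R(x,y)}{F_y(x,y)}\,
\Omega(x)\,dx,\qquad \deg H\le N-3.
\end{equation}

Let $E_\gamma$ be a factor with $\gamma<\pi$. On $\mathcal C_\gamma$, we write
$x=\cos\theta$, $y=\cos(\theta-\gamma)$, and we set
\[
R_1(\theta)=R(x,y),\qquad R_2(\theta)=R(y,x),\qquad
\psi(\theta)=\operatorname{sgn}(\sin\theta)\,\Omega(\cos\theta).
\]
Here $\partial_yE_\gamma=2(y-x\cos\gamma)=2\sin\gamma\sin\theta$. In particular,
the restrictions to $\mathcal C_\gamma$ of the polynomials of degree at most $n$
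are exactly the trigonometric polynomials of degree at most $n$. For
$\deg K\le N-3-e$, formula~\eqref{eq:density} gives
\begin{equation}\label{eq:ellipse}
\nu\Bigl(K\frac{F}{E_\gamma}\Bigr)
=\frac1{2\sin\gamma}\int_0^{2\pi}K(x,y)R_1(\theta)\psi(\theta)\,d\theta.
\end{equation}
For $K=(y-x)F/E_\gamma$, the left-hand side is $\mu((F/E_\gamma)^2)$, which is
positive by the minimality of $F$. Thus $R_1\not\equiv0$. The substitution
$\theta\mapsto\gamma-\theta$ exchanges $x$ and $y$, so $R_2\not\equiv0$ as well.

We now add~\eqref{eq:ellipse} for $K(x,y)$ and for $K(y,x)$. The left-hand sides
cancel, since $\nu$ is antisymmetric and $F/E_\gamma$ is symmetric. Using the
same substitution and the oddness of $\psi$, we find that
\[
\Delta(\theta)=R_1(\theta)\psi(\theta)-R_2(\theta)\psi(\theta-\gamma)
\]
is orthogonal to all trigonometric polynomials of degree at most $N-3-e$.

We show that $\Delta\equiv0$ by counting sign changes, as in the Sturm--Hurwitz
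theorem. Let $k=e+r$, so that $k+1\le0.084N$. Since
$\psi'/\psi=-\tau(\cos\theta)/\sin\theta$, the quotient
$\Xi=R_1\psi(\theta)/(R_2\psi(\theta-\gamma))$ satisfies
\[
\frac{\Xi'}{\Xi}=\frac{T}{R_1R_2\sin\theta\sin(\theta-\gamma)},
\]
where $T$ is a trigonometric polynomial of degree at most $2k+2$. Cut the circle
at the zeros of the denominator and, if $T\not\equiv0$, at those of $T$. We
obtain at most $8k+8$ arcs, on each of which $\Xi$ is constant or strictly
monotone. After at most one more cut in each arc, $\Delta$ is nonnegative or
nonpositive on every piece. Hence there is a nonzero trigonometric polynomial $K$
with $K\Delta\ge0$ and
\[
\deg K\le8k+8\le0.672N\le N-3-e.
\]
Orthogonality forces $\Delta\equiv0$, which is~\eqref{eq:reflection}.

Finally, let $E_\pi$ be a factor, and put $R_1(x)=R(x,-x)$. Now~\eqref{eq:density}
gives
\[
\nu\Bigl(K\frac{F}{E_\pi}\Bigr)=\int_{-1}^1K(x,-x)R_1(x)\Omega(x)\,dx.
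\]
As before, $R_1\not\equiv0$, and $\Delta(x)=R_1(x)\Omega(x)+R_1(-x)\Omega(-x)$ is
orthogonal to $\Pi_{N-3-e}$ on $(-1,1)$. The logarithmic derivative of the
quotient of the two terms has denominator $\sigma(x)R_1(x)R_1(-x)$ and a
numerator of degree at most $2k+1$. Hence $\Delta$ changes sign at most $8k+3$
times, and again $\Delta\equiv0$.
\end{proof}

\begin{theorem}\label{thm:interior}
Consider a configuration with $m$ cells and bandwidth $r$, and assume that
$m(r+1)\le N^2/250$.
\begin{enumerate}
\item If some interior cell is not centered, then
$\alpha,\beta\in\mathbb Z+\frac12$ and $r\ge\alpha+\beta+1$.
\item If there are interior cells and all of them are centered, then
$\alpha-\beta\in\mathbb Z$ and $|\alpha-\beta|\le r+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, $F$ has a factor $E_\gamma$ with $\gamma<\pi$. We count the
zeros of the corresponding trigonometric polynomial $R_1$, of which there are at
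most $2(e+r)$ in a period, with multiplicity.

The function $\psi$ is analytic and nonzero near $\gamma$. Hence
$\psi(\theta-\gamma)=R_1(\theta)\psi(\theta)/R_2(\theta)$ is meromorphic near
$\theta=\gamma$. On the other hand, $\psi(\phi)$ is asymptotic to a positive
multiple of $\operatorname{sgn}(\phi)|\phi|^{2\alpha+2}$ as $\phi\to0$. Thus
$2\alpha+2$ is an odd integer, and $R_1$ has a zero of at least this order at
$\gamma$. In the same way, $2\beta+2$ is an odd integer, and $R_1$ has a zero of
at least this order at $\gamma+\pi$.

For $0\le\delta\le\pi$, let
\[
Y_\delta=\{\theta\bmod2\pi:\ 2\theta-\gamma\equiv\pm\delta\pmod{2\pi}\}.
\]
These sets are pairwise disjoint. They have four elements if $0<\delta<\pi$ and
two otherwise, and $Y_\gamma=\{0,\pi,\gamma,\gamma+\pi\}$. Let $\delta\ne\gamma$
and $\theta\in Y_\delta$. The corresponding point of $\mathcal C_\gamma$ lies in
the open square. Since $\theta-(2\theta-\gamma)=-(\theta-\gamma)$, it also lies on
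$\mathcal C_\delta$, and the two curves have opposite slopes there. If $E_\delta$
divides $F$, then~\eqref{eq:reflection} holds at this point with both signs, and
so $R_1(\theta)=0$. The same is true for $\delta=0$, because on the diagonal
\eqref{eq:reflection} holds trivially with $\varepsilon=1$. This gives $2(e-2)+2$
further zeros. Therefore
\[
(2\alpha+2)+(2\beta+2)+2(e-2)+2\le2(e+r),
\]
that is, $r\ge\alpha+\beta+1$.

In the second case, we may take $F=x+y$. Then $R_1(x)=R(x,-x)$ is a nonzero
element of $\Pi_{r+1}$, and $R_1(x)\Omega(x)=-R_1(-x)\Omega(-x)$. Letting $x\to1$,
we see that $\alpha-\beta$ is the difference between the multiplicities of $-1$
and $1$ as zeros of $R_1$.
\end{proof}

\begin{corollary}\label{cor:nonoverlap}
Every non-overlapping configuration with $m$ cells and bandwidth $r<d$ satisfies
$m(r+1)>N^2/250$.
\end{corollary}

\begin{proof}
Otherwise $m\ge N\ge250$. At most two cells are not interior and at most one is
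centered, so the first part of Theorem~\ref{thm:interior} gives $r\ge d$.
\end{proof}

\section{Diagonal Gram matrices on disjoint cells}\label{sec:diagonal}

We now show that the order $N^2$ cannot be raised. The last step of the proof is
the convexity argument behind Tchakaloff's theorem~\cite{Tc}. The preceding steps
produce a diagonal matrix that is a positive combination of the contributions of
small disjoint cells.

\begin{theorem}\label{thm:diagonal}
For all $\alpha,\beta>-1$ and $N\ge2$, there is a configuration with at most
$N(N+1)/2$ pairwise disjoint cells whose Gram matrix is diagonal.
\end{theorem}

\begin{proof}
Let $\mathcal V$ be the space of symmetric polynomials of degree at most $N-1$ in
each of $x$ and $y$. It has dimension $n=N(N+1)/2$. Set $\Sigma_{2i}=(xy)^i$ and
$\Sigma_{2i+1}=(xy)^i(x+y)/2$, so that $\Sigma_j(x,x)=x^j$. The $n$ polynomials
\[
H_{kj}=(x-y)^{2k}\Sigma_j,\qquad 0\le2k\le N-1,\quad 0\le j\le2(N-1-2k),
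\]
belong to $\mathcal V$ and are linearly independent. Hence they form a basis.

Let $\mathcal A=\sigma(x)\partial_x^2+\tau(x)\partial_x$, and define, for
$\varepsilon>0$,
\[
T_\varepsilon(H)=\frac1J\int_{-1}^1
\bigl[(1-\varepsilon^2\mathcal A)^{-1}H\bigr](x,x)\,\omega(x)\,dx,
\]
where the inverse is taken on the polynomials of degree at most $N-1$ in each
variable. By~\eqref{eq:jacobi}, $T_\varepsilon(P_j(x)P_k(y))$ is zero for $j\ne k$
and positive for $j=k$, and $T_\varepsilon(1)=1$. On the diagonal,
$\mathcal A^iH_{kj}$ vanishes for $i<k$ and equals $(2k)!\,\sigma(x)^kx^j$ for
$i=k$. The Neumann series therefore gives
\begin{equation}\label{eq:target}
\lim_{\varepsilon\to0}\varepsilon^{-2k}T_\varepsilon(H_{kj})
=\frac{(2k)!}{J}\int_{-1}^1\sigma(x)^kx^j\omega(x)\,dx=:\bar v_{kj}.
\end{equation}

For a cell $s$, let $L_s(H)$ be the mean value of $H$ on $s\times s$ with respect
to $\omega(x)\omega(y)\,dx\,dy$. For fixed $(x,\xi)\in(-1,1)\times(0,\infty)$ and
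small $\varepsilon$, consider
$s_\varepsilon(x,\xi)=[x,x+\varepsilon\xi\sqrt{\sigma(x)}]$. Since $\omega$ is
continuous and positive at $x$, we have
\begin{equation}\label{eq:cell}
\lim_{\varepsilon\to0}\varepsilon^{-2k}L_{s_\varepsilon(x,\xi)}(H_{kj})
=\frac{2\,\xi^{2k}\sigma(x)^kx^j}{(2k+1)(2k+2)}=:v_{kj}(x,\xi).
\end{equation}
We omit the index $(0,0)$, for which all these quantities equal one, and we regard
$\bar v$ and $v(x,\xi)$ as vectors in $\mathbb R^{n-1}$. As
$\int_0^\infty\xi^{2k+2}e^{-\xi}d\xi=(2k+2)!$, the vector $\bar v$ is the mean of
$v(x,\xi)$ for the positive probability density $\omega(x)\xi^2e^{-\xi}/(2J)$. The
functions $1$ and $v_{kj}$ are continuous and linearly independent. Hence $\bar v$
is an interior point of the convex hull of the range of $v$. Indeed, a separating
hyperplane would give a nontrivial combination of these functions that is
nonnegative and has mean zero.

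Thus $\bar v$ is interior to the convex hull of finitely many points $v(t_i,\xi_i)$.
This property survives small perturbations of all the points involved, so we may
assume that the $t_i$ are distinct. For small $\varepsilon$, the cells
$s_i=s_\varepsilon(t_i,\xi_i)$ are then disjoint and contained in $(-1,1)$.
Moreover, by~\eqref{eq:target} and~\eqref{eq:cell}, the vector
$(\varepsilon^{-2k}T_\varepsilon(H_{kj}))$ lies in the convex hull of the vectors
$(\varepsilon^{-2k}L_{s_i}(H_{kj}))$. By Carath\'eodory's theorem, we can keep at
most $n$ cells and write $T_\varepsilon=\sum_i\theta_iL_{s_i}$ on $\mathcal V$, with
$\theta_i>0$. For $w_i=\theta_i\bigl(\int_{s_i}\omega\,dx\bigr)^{-2}$, we obtain
\[
G_{jk}=\tfrac12T_\varepsilon\bigl(P_j(x)P_k(y)+P_k(x)P_j(y)\bigr).
\]
Hence $G$ is diagonal and positive definite.
\end{proof}

Combining Proposition~\ref{prop:half}, Corollary~\ref{cor:nonoverlap} and
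Theorem~\ref{thm:diagonal}, we obtain the following alternative.

\begin{corollary}\label{cor:cells}
For an integer $r\ge0$, let $m_N(r)$ be the least number of cells in a
non-overlapping configuration of bandwidth at most $r$. Then
\[
N\le m_N(r)\le N+\frac d2\quad\text{if }r\ge d,\qquad
\frac{N^2}{250(r+1)}<m_N(r)\le\frac{N(N+1)}2\quad\text{if }r<d.
\]
\end{corollary}

\section{The least bandwidth for arbitrary interval families}\label{sec:general}

It remains to treat families in which every cell is centered or has an endpoint at
$\pm1$. For a configuration with $m$ cells and bandwidth $r$, we set
\[
D=m-N+r+1\ge1.
\]
In this section, all constants implied by $O(\cdot)$ are absolute. In
Propositions~\ref{prop:centered} and~\ref{prop:edge}, we assume that $D\le c_0N$,
where $c_0\le1/500$ is a sufficiently small absolute constant. In particular,
$m\le2N$ and~\eqref{eq:small} holds.

Let $t_1<\dots<t_\ell$ be the points of $(-1,1)$ for which $[-1,t_i]$ or $[t_i,1]$
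is a cell. Denote the weights of these two cells by $w_i^-$ and $w_i^+$, with
weight zero for an absent cell, and set
\[
\lambda=\sum_{i=1}^\ell\lambda_i\delta_{t_i},\qquad
\lambda_i=(w_i^-+w_i^+)\,\Omega(t_i)^2>0.
\]
By~\eqref{eq:Lambda}, the cells that are not interior contribute $\lambda(pq)$ to
$\Lambda(p(x)q(y))$.

\subsection{Centered cells}

\begin{proposition}\label{prop:centered}
If $D\le c_0N$ and there are interior cells, then one of them is not centered.
\end{proposition}

\begin{proof}
We use the following observation. If a nonzero signed measure on the line
annihilates $q_k\Pi_h$ and $q_{k+1}\Pi_h$, then it has more than $h+1$ atoms.
Otherwise, an element of $\Pi_h$ would isolate an atom, and this atom would be a
common zero of $q_k$ and $q_{k+1}$.

Suppose that there are $m_0\ge1$ interior cells, all centered. Then $\nu$ is
supported on $y=-x$, and its projection on the $x$-axis has $2m_0$ atoms. The
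observation applies to this projection with $k=N-4$ and $h=N-r-6$. Hence
$m_0\ge N/2-O(D)$.

By Theorem~\ref{thm:interior}, there is a polynomial
$\chi=(1\pm x)^{|\alpha-\beta|}\in\Pi_{r+1}$ such that $\Omega\chi$ is even. The
nonzero polynomial $(\Omega\chi)'/\omega\in\Pi_{r+2}$ has zero weighted integral
over every centered cell. The rank condition then gives $\lambda\ne0$. Since
$\Omega\chi x^{2j}$ is even, we also have
\[
\lambda(\chi x^{2j}q_k)=\Lambda\bigl(\chi(x)x^{2j}q_k(y)\bigr)=0,
\qquad 2j+2r+1<k\le N-2.
\]
Odd powers of $x$ reduce to even ones by the recurrence for $xq_k$. Thus the
observation applies to $\chi\lambda$ with $k=N-4$ and $h=N-2r-7$, and
$\ell\ge N-O(D)$. It follows that $m\ge m_0+\ell\ge3N/2-O(D)$. For small $c_0$, this
contradicts $m\le N+D$.
\end{proof}

\subsection{Families without interior cells}

In this case $\nu=0$, and the obstruction comes from the first row of $G$. For
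$c\in\mathbb R$, we introduce the analytic function
\begin{equation}\label{eq:yc}
y_c=\frac{I-c}{\Omega}\quad\text{on }(-1,1),\qquad\text{which satisfies}\qquad
\sigma y_c'=1-\tau y_c.
\end{equation}
The next estimate is an instance of the Rolle argument used in the theory of
fewnomials~\cite{Kh}.

\begin{lemma}\label{lem:zeros}
Let $H(x,y)$ be a real polynomial of degree at most $n$ in $x$ and at most $k$ in
$y$. Then $H(x,y_c(x))$ either vanishes identically or has at most $C_k(n+1)$ zeros
in $(-1,1)$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. Let $h(x)$ be the coefficient
of $y^k$, which we may assume to be nonzero. Along $y=y_c(x)$, we have
\[
\Bigl(\frac{\Omega^kH}{h}\Bigr)'=\frac{\Omega^k\widehat H}{\sigma h^2},\qquad
\widehat H=h\bigl(\sigma H_x+(1-\tau y)H_y+k\tau H\bigr)-\sigma h'H.
\]
The polynomial $\widehat H$ has degree at most $2n+1$ in $x$, and its coefficient of
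$y^k$ is zero. If $\widehat H(x,y_c(x))\equiv0$, then by analyticity
$\Omega^kH(x,y_c(x))$ is a constant multiple of $h$, and the claim holds. Otherwise,
we apply Rolle's theorem on the intervals cut out by the zeros of $h$. It shows that
$H(x,y_c(x))$ has at most $C_{k-1}(2n+2)+2n+1$ zeros.
\end{proof}

The difficult case in the next proof is that in which the cells $[-1,t_i]$ and
$[t_i,1]$ alternate. To exclude it, we derive a differential equation for the nodal
polynomial by Laguerre's method (see~\cite{Sh}), and we then use a function of Sonin
type (see~\cite[Section~7.31]{Sz}).

\begin{proposition}\label{prop:edge}
If $D\le c_0N$ and there is no interior cell, then $\alpha$ is an integer with
$r\ge\alpha+1$, or $\beta$ is an integer with $r\ge\beta+1$.
\end{proposition}

\begin{proof}
\emph{Step 1: two quadrature identities.}
The rows of $M$ are combinations of the $\ell+1$ rows associated with $[-1,t_i]$ and
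$[-1,1]$. Hence $N-1\le\ell\le m$. Put
\[
c_i=\frac{Jw_i^+}{w_i^-+w_i^+}.
\]
Then $c_i\in\{0,J\}$ for all but at most $m-\ell\le D$ indices.

We have $\lambda(q_jq_k)=0$ for $j,k\le N-2$ and $|j-k|>r$. Taking $j=0$, we find
$A\in\Pi_r$ such that
\begin{equation}\label{eq:quadA}
\lambda(p)=\int_{-1}^1pA\Omega\,dx
\end{equation}
for $p\in\Pi_{N-2}$, and $A\ne0$ because $\lambda(1)>0$. Both sides vanish on
$q_{N-2}\Pi_{N-r-3}$. Division by $q_{N-2}$ therefore extends~\eqref{eq:quadA} to all
$p\in\Pi_{2N-r-5}$. Next, by~\eqref{eq:jacobi},
\[
-2(k+1)G_{0,k+1}=\sum_{i=1}^\ell\lambda_iy_{c_i}(t_i)q_k(t_i),\qquad 0\le k\le N-2.
\]
This vanishes for $k\ge r$. Hence there is $B\in\Pi_r$ such that
\begin{equation}\label{eq:quadB}
\sum_{i=1}^\ell\lambda_iy_{c_i}(t_i)p(t_i)=\int_{-1}^1pB\Omega\,dx,
\qquad p\in\Pi_{N-2}.
\end{equation}

Set $g_c=Ay_c-B$. It is enough to prove that $g_c\equiv0$ for some $c$. Indeed, in
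that case $A\,(I-c)=B\Omega$ and $B\ne0$. If $c\ne J$, letting $x\to1$ shows that
$\alpha+1$ is the difference between the multiplicities of $1$ as a zero of $A$ and of
$B$. Thus $\alpha+1$ is an integer not exceeding $r$. If $c=J$, the same argument at
$-1$ applies to $\beta+1$.

From now on, we suppose that no $g_c$ vanishes identically. By Lemma~\ref{lem:zeros},
each $g_c$ then has $O(D)$ zeros in $(-1,1)$.

\smallskip
\emph{Step 2: both types of cells occur often.}
Let $u(x)=\prod_i(x-t_i)$. Applying~\eqref{eq:quadB} to $Ap$ and~\eqref{eq:quadA} to
$Bp$, we get $\sum_i\lambda_ig_{c_i}(t_i)p(t_i)=0$ for $p\in\Pi_{N-2-r}$. Hence the
polynomial
\[
\varrho(x)=u(x)\sum_{i=1}^\ell\frac{\lambda_ig_{c_i}(t_i)}{x-t_i}
\]
has degree at most $\ell-N+r<D$, and
\begin{equation}\label{eq:rho}
\varrho(t_i)=\lambda_ig_{c_i}(t_i)u'(t_i),\qquad i=1,\dots,\ell.
\end{equation}
Since $g_0g_J$ has only $O(D)$ zeros, we have $\varrho\ne0$. The numbers $u'(t_i)$
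alternate in sign. Thus, if $c_i=c_{i+1}\in\{0,J\}$, the interval $[t_i,t_{i+1}]$
contains a zero of $\varrho g_0g_J$, and this happens for only $O(D)$ indices.
Consequently,
\begin{equation}\label{eq:both}
\text{each of the values $0$ and $J$ occurs at least $N/2-O(D)$ times among the $c_i$.}
\end{equation}

\smallskip
\emph{Step 3: a differential equation for $u$.}
Let $h=A\Omega$, $U=\sigma A$ and $V=\sigma A'+\tau A$. Then $h(\pm1)=0$, $h'=V\omega$
is integrable, and $Uh'=Vh$. For $x\notin[-1,1]$, let $f(x)=\int_{-1}^1h(t)(x-t)^{-1}dt$.
Integration by parts shows that
\[
Y(x):=U(x)f'(x)-V(x)f(x)
=\int_{-1}^1\frac{(U(x)-U(t))h'(t)-(V(x)-V(t))h(t)}{x-t}\,dt
\]
is a polynomial. Let $\varphi(x)=\sum_i\lambda_i(x-t_i)^{-1}$. The extended
identity~\eqref{eq:quadA} shows that $\varphi-f$ vanishes at infinity to order at least
$2N-r-3$. Therefore
\[
\Theta=u^2\,(U\varphi'-V\varphi-Y)
\]
is a polynomial of degree at most $2\ell-2N+2r+4\le2D+2$. Comparing the principal parts
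of $\Theta/u^2$ and $U\varphi'-V\varphi$, we obtain, at $x=t_i$,
\begin{equation}\label{eq:Theta}
\Theta=-\lambda_iU(u')^2,\qquad
\Theta'u'-\Theta u''=-\lambda_i(U'+V)(u')^3.
\end{equation}
In particular $\Theta\ne0$, since $U$ has at most $r<\ell$ zeros in $(-1,1)$. Eliminating
$\lambda_i$, we see that $U\Theta u''+\bigl((U'+V)\Theta-U\Theta'\bigr)u'$ vanishes at
every $t_i$, and so it is divisible by $u$. Hence
\begin{equation}\label{eq:ode}
u''+p_1u'+p_0u=0,
\end{equation}
where $U\Theta p_0$ and $U\Theta p_1$ are polynomials of degree $O(D)$. Moreover,
\eqref{eq:rho} and~\eqref{eq:Theta} give
\begin{equation}\label{eq:slope}
\Theta(t_i)g_{c_i}(t_i)=-\varrho(t_i)U(t_i)u'(t_i).
\end{equation}

\smallskip
\emph{Step 4: a function of Sonin type.}
Define
\[
z_0=\Bigl(\frac{\varrho U}{\Theta g_0}\Bigr)^2,\qquad
z_1=2p_1z_0-z_0',\qquad
z_2=p_0z_0+\frac{p_1z_1-z_1'}2,\qquad
z_3=z_2'-p_0z_1,
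\]
and let $S=z_0(u')^2+z_1uu'+z_2u^2$. Differentiating and using~\eqref{eq:ode}, we find
that the coefficients of $(u')^2$ and $uu'$ cancel. Together with~\eqref{eq:slope}, this
gives
\begin{equation}\label{eq:sonin}
S'=z_3u^2,\qquad
S(t_i)=\frac{g_{c_i}(t_i)^2}{g_0(t_i)^2}\quad\text{if }(U\Theta g_0)(t_i)\ne0.
\end{equation}
The functions $p_0$, $p_1$ and $z_0$ have the form $H(x,y_0(x))/(U\Theta g_0)^k$, where $k$
and the degree of $H$ in $y$ are $O(1)$, and the degree of $H$ in $x$ is $O(D)$. Since
$y_0'=A(1-\tau y_0)/U$ by~\eqref{eq:yc}, this form is preserved by a bounded number of
sums, products and derivatives. Thus $z_3$ has this form as well.

Suppose that $z_3\not\equiv0$. By Lemma~\ref{lem:zeros}, the zeros of its numerator and of
$U\Theta g_0$ cut $(-1,1)$ into $O(D)$ intervals. On each of them, $S$ is strictly monotone
and takes the value $1$ at most once. But $S(t_i)=1$ at $N/2-O(D)$ or more points,
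by~\eqref{eq:both} and~\eqref{eq:sonin}. This is impossible for small $c_0$.

Therefore $z_3\equiv0$. Being meromorphic near $(-1,1)$, the function $S$ is constant, and
its value is $1$. By~\eqref{eq:both} and~\eqref{eq:sonin}, there are at least $N/2-O(D)$
points $t_i$ at which $U\ne0$ and $g_J^2=g_0^2$. At these points
$g_0-g_J=JA/\Omega\ne0$, and hence $2g_{J/2}=g_0+g_J=0$. For small $c_0$, this contradicts
the fact that $g_{J/2}$ has $O(D)$ zeros.
\end{proof}

\subsection{The characterization and its consequences}

\begin{theorem}\label{thm:general}
There is an absolute constant $c_0>0$ such that, for all $\alpha,\beta>-1$, every
configuration with $m$ cells and bandwidth $r$ satisfies
\[
r\ge d_*\qquad\text{or}\qquad m-N+r+1>c_0N,
\]
where $d_*$ is defined in~\eqref{eq:d}. If $d_*<\infty$, then for every $N\ge2$ there is a
configuration of bandwidth at most $d_*$. It can be chosen with $m=N$ if $\alpha$ or $\beta$
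is an integer or if $d\le2$, and with $m\le N+d/2$ otherwise.
\end{theorem}

\begin{proof}
Assume that $D\le c_0N$. If there is an interior cell, Proposition~\ref{prop:centered} and
Theorem~\ref{thm:interior} give $r\ge d\ge d_*$. If there is none,
Proposition~\ref{prop:edge} gives $r\ge d_*$. The configurations are those of
Propositions~\ref{prop:half} and~\ref{prop:nested}.
\end{proof}

\begin{example}
Let $m=N$, with $N$ sufficiently large. For the Chebyshev weights of the third and fourth
kinds the least bandwidth is $1$, and for the second kind it is $2$. For the Legendre weight,
the least bandwidth is $1$ and is attained by nested cells, whereas non-overlapping cells give
$r>N/250-1$. For $\alpha=\beta=1/3$, every unisolvent family gives $r>c_0N-1$.
\end{example}

We finally return to the setting of~\cite[Section~4.1]{GNS}. There $m=N$, the endpoints
belong to a grid $-1=x_0<\dots<x_N=1$, and the graph whose edges join the two endpoints of
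each cell is connected. By~\cite[Section~2]{GNS}, connectedness is equivalent to the
nonsingularity of $M$. Let $\Phi_0,\dots,\Phi_{N-1}$ be the monic orthogonal polynomials for
\[
[p,q]=\sum_{i=1}^Nw_i\int_{s_i}p\,\omega\,dx\int_{s_i}q\,\omega\,dx,
\]
and let $\widehat P_k$ be the monic multiple of $P_k$. The concluding section of~\cite{GNS}
asks for recurrence relations for the $\Phi_k$. We consider those of the form
\begin{equation}\label{eq:recurrence}
\Phi_k=\widehat P_k-\sum_{j=1}^{\min\{r,k\}}\gamma_{kj}\Phi_{k-j},
\qquad k=0,\dots,N-1.
\end{equation}

\begin{corollary}\label{cor:recurrence}
The following statements are equivalent:
\begin{enumerate}
\item there is an integer $r$ such that, for every $N\ge2$, a recurrence~\eqref{eq:recurrence}
holds for some grid, some connected endpoint graph and some row weights;
\item $\alpha$ is an integer, or $\beta$ is an integer, or both are half-integers.
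\end{enumerate}
If they hold, the graph can be chosen to be a star or a path. If they fail, every
recurrence~\eqref{eq:recurrence} has $r>c_0N-1$.
\end{corollary}

\begin{proof}
Expanding $\widehat P_k$ in the basis $\{\Phi_j\}$ shows that~\eqref{eq:recurrence} is
equivalent to $[P_k,P_j]=0$ for $j<k-r$, that is, to a bandwidth of at most $r$. The lower
bound is then Theorem~\ref{thm:general} with $m=N$ and $d_*=\infty$.
Proposition~\ref{prop:nested} provides a star, and Proposition~\ref{prop:half} with $m=N$ and
$\rho=\pi/(2N)$ provides a path.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

We have determined how far the diagonal Chebyshev configuration of~\cite{GNS} extends when
each Jacobi weight is paired with its own orthogonal basis. Square systems of bounded
bandwidth exist exactly when one parameter is an integer or both are half-integers. For all
other parameters, the bandwidth is at least proportional to the dimension. On non-overlapping
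cells, a fixed bandwidth costs either $N+O(1)$ cells or a number of cells of order $N^2$, and
the transition occurs exactly at $r=d$.

Some questions are not settled here. We have not optimized the constants $250$ and $c_0$, and
we do not know whether the factor $r+1$ in Corollary~\ref{cor:nonoverlap} is needed when $r$
is at most a small multiple of $N$. For half-integer parameters with $d\ge3$, exactly $N$ cells
and large $N$, our results place the least bandwidth between $d$ and $2d-2$ without determining
it. Finally, the lower bounds do not cover a basis unrelated to the weight, nor recurrences for
$\Phi_k$ that involve multiplication by $x$.

\begin{thebibliography}{99}

\bibitem{BP}
Bojanov, B., Petrov, P.: Gaussian interval quadrature formula.
Numer. Math. \textbf{87}, 625--643 (2001)

\bibitem{BE}
Bruni Bruno, L., Erb, W.: Polynomial interpolation of function averages on interval segments.
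arXiv:2309.00328 (2023)

\bibitem{BS}
Bruni Bruno, L., Serra-Capizzano, S.: On the conditioning of polynomial histopolation.
arXiv:2511.15395 (2025)

\bibitem{CS}
Connett, W.C., Schwartz, A.L.: Product formulas, hypergroups, and the Jacobi polynomials.
Bull. Amer. Math. Soc. \textbf{22}, 91--96 (1990)

\bibitem{EGH}
Eisenbud, D., Green, M., Harris, J.: Cayley--Bacharach theorems and conjectures.
Bull. Amer. Math. Soc. \textbf{33}, 295--324 (1996)

\bibitem{GN}
Guessab, A., Nudo, F.: Weighted derivative histopolation on arbitrary grids: admissibility and
exact factorizations. arXiv:2607.02105 (2026)

\bibitem{GNS}
Guessab, A., Nudo, F., Serra-Capizzano, S.: Exactly diagonal Gram matrices in Jacobi weighted
histopolation. arXiv:2608.25714 (2026)

\bibitem{GNS1}
Guessab, A., Nudo, F., Serra-Capizzano, S.: Spectral distribution of Jacobi weighted
histopolation matrices via GLT theory. arXiv:2605.23501 (2026)

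\bibitem{GNS2}
Guessab, A., Nudo, F., Serra-Capizzano, S.: Conditioning and singular value distribution of
Jacobi weighted histopolation matrices. arXiv:2610.04383 (2026)

\bibitem{Kh}
Khovanskii, A.G.: Fewnomials. Translations of Mathematical Monographs, vol.~88.
American Mathematical Society, Providence (1991)

\bibitem{Sh}
Shohat, J.: A differential equation for orthogonal polynomials.
Duke Math. J. \textbf{5}, 401--417 (1939)

\bibitem{Sz}
Szeg\H{o}, G.: Orthogonal Polynomials, 4th edn.
American Mathematical Society, Providence (1975)

\bibitem{Tc}
Tchakaloff, V.: Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs.
Bull. Sci. Math. \textbf{81}, 123--134 (1957)

\end{thebibliography}

\end{document}
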